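# Empirical Likelihood Selects Correctly Where Partial Likelihood Fails: The Misspecified Cox Model with a Heavy-Tailed Covariate

Claude

*Autonomous unpublished manuscript*

## Abstract

Simulations have suggested that penalized empirical likelihood selects Cox predictors better than penalized partial likelihood, but existing theory gives the two methods the same limit. In this paper they are separated under misspecification. One predictor has a regular Weibull-type tail with shape below one, or a lognormal tail. The true hazard increases with this predictor, but levels off or grows like a power below one. The other covariates are bounded and include independent noise.

In fixed dimension and under nondegeneracy conditions, partial likelihood then keeps every noise covariate. This holds for BIC, and for the LASSO or SCAD with any polynomially small tuning parameter. For a lognormal tail, even the robust Wald test of a noise covariate has size tending to one. For Weibull-type tails, the bias-corrected empirical likelihood ratio has a finite limit, its plug-in BIC is consistent, and its SCAD version has a local maximizer with the correct support. For a lognormal tail this BIC also fails.

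An empirical likelihood that also reweights the risk sets is shown to be consistent in both cases, with a suitable polynomial penalty and up to $n^{1-\epsilon}$ noise covariates. It remains consistent for any fixed set of predictors with all moments finite and unique, nonzero least false coefficients.

**Keywords**

Bias-corrected empirical likelihood; diverging dimension; heavy tails; model misspecification; Poisson–Dirichlet distribution; robust variance; selection consistency

## 1 Introduction

The model of Cox (1972) is the usual tool for deciding which covariates affect a survival time. Selection is most often based on the partial likelihood, through an information criterion or a penalty such as the LASSO (Tibshirani 1997) or SCAD (Fan and Li 2001, 2002). Because the model is rarely exact, its behavior under misspecification has been studied closely. Struthers and Kalbfleisch (1986) and Lin and Wei (1989) established convergence to a least false parameter, and the latter gave the robust variance now in routine use; see also Sasieni (1993). Kong and Slud (1997) treated tests of a randomized treatment, Kong *et al.* (2021) high-dimensional inference, Rossell and Rubio (2023) Bayes factors, and Shao and Guo (2025) likelihood ratios. This theory expands about a root of the population score equation. In that setting a noise covariate raises the log partial likelihood by $O_p(1)$, and BIC discards it.

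Empirical likelihood (Owen 1988, 2001) offers an alternative. Sun *et al.* (2009) and Zhao and Jinnah (2012) developed a bias-corrected version for the Cox model, and Wang *et al.* (2019) penalized it. Wang *et al.* reported better selection than partial likelihood in simulations, but their limit theory agrees with that of Fan and Li (2002). They kept the dimension fixed, and they advised against the method when the Cox model is in doubt. Theory for growing dimension has been developed by Leng and Tang (2012), Chang *et al.* (2018), Tang *et al.* (2020) and Shen and Xu (2026). It concerns estimating functions with mean zero and finite variance at a target parameter.

This paper asks whether empirical likelihood can be proved to select better than partial likelihood. We show that it can, when a heavy-tailed predictor is entered linearly although its true effect grows more slowly. The population score equation then has no root. The sample equation is solved by giving very large fitted hazards to a few extreme subjects. Under the conditions of Section 2.2, which include bounded noise covariates independent of everything else, we obtain three results.

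1. With one such predictor and fixed dimension, each noise covariate raises the log partial likelihood by at least $n^{1-o(1)}$. The usual penalties therefore remove none of them. For a lognormal predictor, the Lin–Wei Wald test also fails.
2. For Weibull-type tails with shape in $(0,1)$, the statistic of Wang *et al.* (2019) stays bounded in probability at the fit of the correct model. It selects correctly with the same penalties. For a lognormal tail it diverges.
3. The bias-corrected empirical likelihood is the linearization of one that also reweights the risk sets. For the latter we prove a bound that needs no proportional hazards, no exponential moments and no regularity of the tails. The bound allows a diverging number of noise covariates.

Several ingredients have precedents. The sensitivity of Cox regression to single subjects is well known (Reid and Crépeau 1985; Bednarski 1993), as is the bias of sandwich variances under high leverage (Chesher and Jewitt 1987). Sums of exponentials dominated by a few terms occur in the random energy model (Derrida 1981; Ben Arous *et al.* 2005). Here the score equation itself drives the fit into that regime. Peng (2004) studied empirical likelihood for a mean with infinite variance. The proof of the third result uses the truncation of Huber (1964) inside a fixed point argument.

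Section 2.1 defines the selection criteria, and Section 2.2 states their asymptotic properties. Section 3 verifies the conditions for a family of models, and Section 4 discusses the limitations. All proofs are in the Appendix.

## 2 Methodology

We observe $(Z_i,\delta_i,x_i)$, $i=1,\dots,n$. Here $Z_i\in(0,1]$ is the follow-up time, $\delta_i$ is the failure indicator, and $x_i\in\mathbb R^p$ does not vary with time. The hazard $h_0(t)\exp(x^\top\beta)$ is only a working model.

Let $Y_i(t)=\mathbb I(Z_i\ge t)$. For weights $w=(w_1,\dots,w_n)$, define

$$\hat\alpha(\beta,t;w)=\frac1n\sum_{j}w_jY_j(t)e^{x_j^\top\beta},\qquad l(\beta;w)=\sum_i w_i\delta_i\{x_i^\top\beta-\log\hat\alpha(\beta,Z_i;w)\}. \tag{2.1}$$

The log partial likelihood $l$ is concave in $\beta$. The Breslow estimator, the fitted cumulative hazards and the score are

$$\hat H(t)=\frac1n\sum_{Z_i\le t}\frac{w_i\delta_i}{\hat\alpha(\beta,Z_i;w)},\qquad \hat\Lambda_i=\hat H(Z_i)e^{x_i^\top\beta},\qquad U(\beta;w)=\sum_iw_i(\delta_i-\hat\Lambda_i)x_i. \tag{2.2}$$

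We omit $w$ when all weights equal one. In that case $\bar x(t)$ is the mean of the $x_j$ with weights $Y_j(t)e^{x_j^\top\beta}$, and $\hat I=-\partial U/\partial\beta$. For $A\subset\{1,\dots,p\}$, let $\hat\beta_A\in\mathbb R^p$ maximize $l$ among vectors supported on $A$.

### 2.1 Empirical likelihood for variable selection

The score residuals

$$W_i(\beta)=\delta_i\{x_i-\bar x(Z_i)\}-e^{x_i^\top\beta}\int_0^{Z_i}\{x_i-\bar x(t)\}\,d\hat H(t) \tag{2.3}$$

sum to $U(\beta)$. With $\varphi(w)=w-1-\log w$, the bias-corrected empirical log likelihood ratio is

$$l_e(\beta)=-\inf\Big\{\sum_i\varphi(w_i):\ w_i>0,\ \sum_iw_iW_i(\beta)=0\Big\}. \tag{2.4}$$

The constraint is homogeneous, so the optimal weights sum to $n$. Thus (2.4) is the statistic in equation (2.9) of Wang *et al.* (2019). Their penalized version is

$$l_p(\beta)=l_e(\beta)-n\sum_jp_{\gamma_n}(|\beta_j|).$$

The SCAD penalty $p_\gamma(t)$ has Lipschitz constant $\gamma$, equals $\gamma t$ for $t\le\gamma$, and is constant beyond a fixed multiple of $\gamma$.

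The vector $W_i$ is the derivative of $U(\beta;w)$ in $w_i$ at unit weights (Cain and Lange 1984). The constraint in (2.4) therefore linearizes $U(\beta;w)=0$. Keeping the exact constraint gives the *reweighted* statistic

$$D(A)=\inf\Big\{\sum_i\varphi(w_i):\ 0<w_i\le2,\ U(\beta;w)=0\text{ for some }\beta\text{ supported on }A\Big\}. \tag{2.5}$$

All $p$ equations are imposed. Apart from the cap on the weights, this is Owen's empirical likelihood for the hypothesis that the Cox functional vanishes outside $A$.

We compare the minimizers of three criteria:

$$IC_P(A)=-2l(\hat\beta_A)+\kappa_n|A|,\qquad IC_E(A)=-2l_e(\hat\beta_A)+\kappa_n|A|,\qquad IC_R(A)=2D(A)+\kappa_n|A|.$$

BIC corresponds to $\kappa_n=\log n$. Empirical likelihood criteria of profile type were proposed by Variyath *et al.* (2010), and of plug-in type by Chen *et al.* (2022).

### 2.2 Asymptotic properties

Write $x=(s,v)$. The vector $s$ holds the predictors, indexed by $\mathcal S=\{1,\dots,q\}$ with $q$ fixed. The vector $v$ holds $p-q\ge1$ noise covariates. A criterion is *consistent* if its unique minimizer is $\mathcal S$ with probability tending to 1. We always assume the following.

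**(A)** The $(Z_i,\delta_i,s_i)$ are i.i.d. from a fixed law, with $E\|s\|<\infty$ and $P(Z=1,\delta=0)>0$. The function $F(t)=P(Z\le t,\delta=1)$ is continuous, and $d_0=F(1)>0$.

**(B)** The $v_i$ are i.i.d. and independent of these data. Their coordinates are independent and uniformly bounded, and have fixed laws with mean 0, variance 1 and no atom at 0.

For $\beta$ supported on $\mathcal S$, put

$$\alpha(\beta,t)=E\{Y(t)e^{x^\top\beta}\},\qquad m(\beta)=E[\delta\{x^\top\beta-\log\alpha(\beta,Z)\}]\in[-\infty,\infty).$$

A maximizer of $m$ is a least false parameter. Theorems 2.1 and 2.2 use three further conditions. Statements about $y$ are void if $q=1$.

**(C)** We have $s=(u,y)$, where $y$ is bounded and $u\ge0$. The function $Q(z)=-\log P(u>z)$ is finite and is continuously differentiable for large $z$. As $z\to\infty$,

$$zQ'(z)\to\infty,\qquad zQ'(z)/Q(z)\to a\in[0,1).$$

**(D)** There is $\theta\in[0,1)$ such that $E(z^\theta Z\mid u=z)$ is bounded and, as $z\to\infty$, the law of $(y,z^\theta Z)$ given $u=z$ converges weakly to that of some $(y^\circ,Z^\circ)$. Here $Z^\circ>0$ almost surely, and no nonzero linear combination of $y^\circ$ is a function of $Z^\circ$. Also $F(t)/t\to f_0\in(0,\infty)$ as $t\to0$.

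**(E)** Given $Z=1$, the vector $y$ is not confined to a hyperplane. Among vectors with $\beta_1=0$, the function $m$ has a maximizer $\beta^*=(0,\beta_y^*,0)$, and all coordinates of $\beta_y^*$ are nonzero. Moreover $\Delta=E(uM^*)>0$, where

$$H^*(t)=\int_0^t\frac{dF(t')}{\alpha(\beta^*,t')},\qquad M^*=\delta-H^*(Z)e^{x^\top\beta^*}.$$

Condition (D) describes a hazard of order $u^\theta$ for large $u$. Condition (E) says that every coordinate of $y$ matters, and that $u$ is harmful after adjustment for $y$.

Define $b_n$ by $Q(b_n)=\log n$. Under (C),

$$b_n/\log n\to\infty,\qquad b_n=n^{o(1)}. \tag{2.6}$$

A Weibull law with shape $a\in(0,1)$ satisfies (C), with $b_n\asymp(\log n)^{1/a}$. A lognormal law satisfies (C) with $a=0$ and $\log b_n\asymp\sqrt{\log n}$.

To describe the limits, let $\mu(t)=E\{yY(t)e^{x^\top\beta^*}\}/\alpha(\beta^*,t)$, and define $\xi$ and $\tilde\mu$ as follows:

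- If $\theta=0$, then $\xi(t)=H^*(t)$ and $\tilde\mu(t)=\int_0^t\mu\,dH^*/H^*(t)$.
- If $\theta>0$, then $\xi(t)=f_0t/\alpha(\beta^*,0)$ and $\tilde\mu(t)=\mu(0)$.

Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit Poisson process. Let $(y_i^\circ,Z_i^\circ)$ and $v_i^\circ$ be copies of $(y^\circ,Z^\circ)$ and $v$. Take all of these independent, and define

$$\rho_i=\frac1\Xi\Big(\frac{\Gamma_1}{\Gamma_i}\Big)^{1/a}e^{y_i^{\circ\top}\beta_y^*}\xi(Z_i^\circ),\qquad V=\sum_i\rho_iv_i^\circ,\qquad g_i=\big(1,\ y_i^\circ-\tilde\mu(Z_i^\circ),\ v_i^\circ\big), \tag{2.7}$$

where $\Xi$ makes $\sum_i\rho_i=1$. For $a=0$ we read this as $\rho=(1,0,0,\dots)$. For $a>0$, the unnormalized terms are proportional to the points of a Poisson process with intensity $z^{-1-a}dz$. The ranked $\rho_i$ therefore have the Poisson–Dirichlet$(a,0)$ law (Pitman and Yor 1997).

**Theorem 2.1.** *Assume (A)–(E), with $p$ fixed.*

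- *(No sparsity) Let the penalty have Lipschitz constant at most $\gamma_n=o(1/b_n)$. With probability tending to 1, no local maximizer of $l(\beta)-n\sum_jp_{\gamma_n}(|\beta_j|)$ has a zero coordinate. Any local maximizer $\tilde\beta$ satisfies*

$$\frac{b_n\tilde\beta_1}{\log n}\xrightarrow{P}1,\qquad \tilde\beta_y\xrightarrow{P}\beta_y^*,\qquad b_n\tilde\beta_v\xrightarrow{d}-\frac{\Delta}{d_0}V. \tag{2.8}$$

- *(Overselection) If $\kappa_n=o(n/b_n^2)$, then $IC_P$ selects all $p$ covariates with probability tending to 1.*

- *(Robust Wald test) At the unpenalized estimator $\hat\beta$ of the full model, for each noise coordinate $j$,*

$$\frac{\hat\beta_j^2}{\big(\hat I^{-1}\sum_iW_iW_i^\top\hat I^{-1}\big)_{jj}}\xrightarrow{d}\frac{V_j^2}{\sum_i\rho_i^2(v_{ij}^\circ-V_j)^2}. \tag{2.9}$$

*If $a=0$, the limit is $+\infty$, and the size of the test tends to 1.*

By (2.6), the theorem covers $\gamma_n=n^{-c}$ and $\kappa_n\le n^{1-c}$ for every $c>0$. Next we turn to the bias-corrected empirical likelihood.

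**Theorem 2.2.** *Assume (A)–(E), with $p$ fixed. The first three statements hold when $a>0$.*

- *(Limit law) The statistic $-l_e(\hat\beta_{\mathcal S})$ converges in distribution to the almost surely finite variable*

$$\inf\Big\{\sum_i\varphi(w_i):\ w_i>0,\ \sum_i(w_i-1)\rho_ig_i=(0,0,-V)\Big\}. \tag{2.10}$$

- *(Selection consistency) $IC_E$ is consistent if $\kappa_n\to\infty$ and $\kappa_n=o(b_n)$. This includes BIC.*

- *(Sparsity) Use SCAD with $n\gamma_n/b_n^2\to\infty$ and $\gamma_nb_n\to0$. With probability tending to 1, $l_p$ has a local maximizer with support exactly $\mathcal S$, at distance $O_p(1/b_n)$ from $\hat\beta_{\mathcal S}$.*

- *(Failure at $a=0$) If $a=0$, then $-l_e(\hat\beta_{\mathcal S})\to\infty$ in probability. For lognormal $u$ it exceeds every fixed power of $\log n$ with probability tending to 1. In that case $IC_E$ with the BIC penalty selects $\mathcal S$ with probability tending to 0.*

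In particular, let $a>0$ and use SCAD with $\gamma_n=n^{-c}$, $0<c<1$. Penalized empirical likelihood then has a local maximizer with the correct support, while penalized partial likelihood has no sparse local maximizer at all.

The next theorem does not require (C)–(E), and $p$ may grow.

**Theorem 2.3.** *Assume (A) and (B), and suppose that $m$ has a unique maximizer $\beta^*$. Let $L_n\ge\log n$ satisfy $P(\max_i\|s_i\|\le L_n)\to1$, and suppose that*

$$B_n=L_n(p+L_n\log n)=o(n).$$

- *(Bound at the correct model) $D(\mathcal S)=O_p(B_n)$.*

- *(Selection) Let $\kappa_n/B_n\to\infty$ and $\kappa_n=o(n)$. With probability tending to 1, every minimizer of $IC_R$ contains the support of $\beta^*$ and has at most $q$ elements.*

- *(Consistency) For such $\kappa_n$, $IC_R$ is consistent if $\beta_j^*\ne0$ for all $j\le q$. It is also consistent under (C)–(E), which imply uniqueness of $\beta^*$.*

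If all moments of $s$ are finite, $L_n$ can be any positive power of $n$. One may then take $p\le n^c$ and $\kappa_n=n^{c'}$ for any $0<c<c'<1$.

**Corollary 2.4.** *Fix $p$, and take two laws satisfying (A)–(E). Let $u$ be Weibull with shape below one under the first, and lognormal under the second. No deterministic sequence $\kappa_n$ makes $IC_P$ consistent under both laws. For every $c\in(0,1)$, $IC_R$ with $\kappa_n=n^c$ is consistent under both.*

## 3 Examples and Applications

### 3.1 A family of misspecified models

Let $u$ satisfy (C). Let the coordinates of $y$ be bounded, nondegenerate, and independent of each other and of $u$. Suppose that the true hazard is

$$h_0(t)\,k(u)\exp(y^\top\beta_0). \tag{3.1}$$

Here $h_0$ is continuous and positive on $[0,1]$, and $\beta_0$ has no zero coordinate. The function $k$ is nondecreasing, $k(u)$ is positive and nondegenerate, and $k(z)/z^\theta$ has a finite positive limit for some $\theta\in[0,1)$. The censoring time is independent of everything else, takes values in $(0,1]$, and equals 1 with positive probability.

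Condition (A) is immediate. In (D), $Z^\circ$ is exponential given $y$ when $\theta>0$. When $\theta=0$, it is the follow-up time under the hazard with $k(\infty)$ in place of $k(u)$. In both cases the law of $(y^\circ,Z^\circ)$ is equivalent to the product of its margins, which gives the nondegeneracy. Also $f_0=h_0(0)E\{k(u)e^{y^\top\beta_0}\}$.

For (E), note that $y$ has the same support among failures as in every risk set. Hence $m$ is strictly concave and coercive on $\{\beta_1=0\}$. For fixed covariates and censoring time, $M^*$ is a nonincreasing, nonconstant function of the survival time. Therefore

$$E(M^*\mid u,y)=\Phi\big\{k(u)e^{y^\top\beta_0},\ y^\top\beta_y^*\big\},$$

with $\Phi$ strictly increasing in its first argument. Since $EM^*=0$, independence gives $\Delta=\operatorname{Cov}(u,M^*)>0$. If a coordinate $y_j$ had coefficient zero in $\beta_y^*$, the same argument would give $E(y_jM^*)\neq0$. This contradicts the score equation for $\beta_y^*$.

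Two cases deserve mention.

- With $k(u)=\exp\{c\min(u,K)\}$ and $c>0$, the law of one observation is within $P(u>K)$ in total variation of an exact Cox model. An arbitrarily small misspecification is therefore enough for Theorem 2.1.
- With $k(u)=u^\theta$ and $0<\theta<1$, the Cox model is exactly correct for $\log u$. The only error is that $u$ was not transformed.

### 3.2 Randomized treatments

A randomized binary treatment that affects neither survival nor censoring satisfies (B) after standardization. Suppose the analysis adjusts linearly for a lognormal marker, and the true hazard is (3.1). By (2.9), the robust Wald test declares a treatment effect with probability tending to 1.

This setting was suggested by the primary biliary cirrhosis analysis of Wang *et al.* (2019). It lists bilirubin on its original scale, and several of its fits select the randomized drug. The prognostic model of Dickson *et al.* (1989) uses log bilirubin, with a coefficient below one. Our results are asymptotic, and we do not claim that they explain that finding at $n=312$.

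## 4 Discussions

Under the conditions above, empirical likelihood has a provable advantage in selection, and the advantage comes from misspecification. Partial likelihood treats the noise covariates of a few extreme subjects as strong evidence. Empirical likelihood measures how much reweighting removes that evidence. When $a>0$, several extreme subjects have comparable residuals, and the linearized constraint lets them offset one another. When $a=0$, one subject dominates. Reweighting inside the risk sets handles that case as well.

The results have limits. Theorems 2.1 and 2.2 allow only one heavy-tailed predictor, and all results assume bounded, independent noise. The sparsity statement in Theorem 2.2 concerns a local maximizer. Theorem 2.1 does not exclude success of partial likelihood with heavier, data-driven tuning, and it does not affect randomization tests. Theorem 2.3 needs a penalty larger than BIC, and we give no algorithm for the nonconvex problem (2.5). Finite-sample performance has not been studied here.

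## A Appendix: Proofs of Theorems

Constants $c,C>0$ may change from line to line. We abbreviate "with probability tending to 1" to w.h.p., and write $b=b_n$.

### A.1 Proof of Theorem 2.1.

For a sequence $\eta_n\to0$, let

$$\mathcal W_n=\Big\{w\in[0,2]^n:\ \sum_i|w_i-1|\le n\eta_n\Big\}.$$

**Lemma A.1.** *Assume (A), (B) and $p\le n$, and let $m$ have a unique maximizer $\beta^*$. Fix an integer $k$ and $\epsilon\in(0,1]$. There is $c>0$ such that, w.h.p.,*

$$l(\beta;w)\le l(\beta^*;w)-cn\|\beta-\beta^*\| \tag{A-1}$$

*for all $w\in\mathcal W_n$ and all $\beta$ that have at most $k$ nonzero noise coordinates and satisfy $\|\beta-\beta^*\|\ge\epsilon$.*

*Proof.* By concavity along rays, it suffices to treat $\|\beta-\beta^*\|=\epsilon$. For i.i.d. integrable $f_i$, truncation shows that $n^{-1}\sum_i|w_i-1||f_i|=o_p(1)$ uniformly on $\mathcal W_n$.

For an upper bound, delete from the risk sets all subjects with $\|s_i\|>K$. This can only increase $l$. Let $m_K$ be $m$ with the same deletion made in $\alpha$. For large $K$, the truncated $\alpha$ is bounded away from zero by (A).

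The remaining risk-set summands are bounded, Lipschitz in $\beta$ and monotone in $t$. Hoeffding's inequality, applied to finitely many brackets for each of the $O(n^k)$ supports, gives a uniform law of large numbers. By (B), uniformly in $\beta$ and $w$,

$$n^{-1}l(\beta;w)\le m_K(\beta_s)-d_0\log Ee^{v^\top\beta_v}+o_p(1)\le m_K(\beta_s)-c\big(\epsilon^2-\|\beta_s-\beta_s^*\|^2\big)+o_p(1).$$

The deterministic part of the last bound is continuous on the ball $\|\beta_s-\beta_s^*\|\le\epsilon$. As $K\to\infty$, it decreases to a function that is everywhere below $m(\beta^*)$. By compactness, its maximum is below $m(\beta^*)$ for some $K$.

It remains to show that $n^{-1}l(\beta^*;w)\ge m(\beta^*)-o_p(1)$ uniformly in $w$. Since $m(\beta^*)\ge m(0)>-\infty$, the function $\log\alpha(\beta^*,\cdot)$ is $F$-integrable. If $F(t_0)>0$, then $\alpha(\beta^*,t_0)<\infty$. Hence $\hat\alpha(\beta^*,t;w)\to\alpha(\beta^*,t)$ uniformly in $t\ge t_0$ and in $w$.

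For the earlier failures, use $w_i\log\hat\alpha(\beta^*,Z_i;w)\le2\log\{1+2\hat\alpha(\beta^*,Z_i)\}$. By Jensen's inequality given subject $i$, the sum of these bounds divided by $n$ has mean at most

$$2E\big[\delta\,\mathbb I(Z<t_0)\log\{1+2e^{x^\top\beta^*}+2\alpha(\beta^*,Z)\}\big].$$

This tends to 0 as $F(t_0)\downarrow0$. $\square$

For the rest of Sections A.1 and A.2 we assume (A)–(E), with $p$ fixed. We first record some consequences of (C) and (D).

Since $zQ'(z)\to\infty$, all moments of $u$ are finite and $b=n^{o(1)}$. Fix $a'\in(a,1)$. The function $Q(z)/z^{a'}$ decreases for $z$ beyond some $z_0$. Thus $\log n=Q(b)\le Cb^{a'}$, which completes the proof of (2.6).

Relabel the subjects so that $u_1\ge u_2\ge\cdots$, and put $\Gamma_{ni}=ne^{-Q(u_i)}$. In the upper tail, the $\Gamma_{ni}/n$ are uniform order statistics. For fixed $i$ we have $u_i/b\to1$ in probability, again because $zQ'(z)\to\infty$. By (D),

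$$(\Gamma_{ni},\,y_i,\,b^\theta Z_i,\,v_i)_{i\ge1}\ \to\ (\Gamma_i,\,y_i^\circ,\,Z_i^\circ,\,v_i^\circ)_{i\ge1}$$

in finite-dimensional distributions. By Skorokhod coupling (Kallenberg 2002, Corollary 6.12), we place the samples on one space where this convergence is almost sure. Limits below are in probability on that space.

Let $\bar N(t)=n^{-1}\sum_i\delta_i\mathbb I(Z_i\le t)$. The ratio bounds for the uniform empirical distribution (Shorack and Wellner 1986, Chapter 10) give

$$\sup_{i:\,u_i>b/2}\frac{i}{\Gamma_{ni}}=O_p(1),\qquad \sup_{t>0}\frac{\bar N(t)}{t}=O_p(1),\qquad \sup_{t\ge n^{-1/2}}\Big|\frac{\bar N(t)}{F(t)}-1\Big|\to0. \tag{A-2}$$

Choose $\epsilon_0\in(0,1/2)$ with $a/(1-\epsilon_0)<a'$. Then choose $\epsilon_1>0$ such that

$$\vartheta=(1+\epsilon_1)(1-\epsilon_0)^{1-a'}<1.$$

Call $\mathcal T=\{i:u_i>(1-\epsilon_0)b\}$ the top group, and call the other subjects the bulk.

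For $z_0\le z\le b$ we have $(z/b)\log n\le(z/b)^{1-a'}Q(z)$. Hence, if $\beta$ is bounded and $b\beta_1\le(1+\epsilon_1)\log n$,

$$e^{x_i^\top\beta}\le Ce^{\vartheta Q(u_i)}\le Cn^\vartheta\qquad(i\notin\mathcal T). \tag{A-3}$$

By Hölder's inequality, $E\{(1+u)^2e^{\vartheta'Q(u)}\}<\infty$ for every $\vartheta'<1$.

If $b\beta_1/\log n\to1$, then w.h.p. $Q'\le a'\beta_1$ on $[(1-\epsilon_0)b,\,u_1]$. The mean value theorem gives

$$e^{\beta_1(u_j-u_i)}\le(\Gamma_{ni}/\Gamma_{nj})^{1/a'}\quad(i\le j\text{ in }\mathcal T),\qquad e^{\beta_1(u_i-u_1)}\to(\Gamma_1/\Gamma_i)^{1/a}\quad(i\text{ fixed}). \tag{A-4}$$

**Lemma A.2.** *The vector $\beta^*$ in (E) is the unique maximizer of $m$.*

*Proof.* Let $\beta_1>0$. By (D), there is $c>0$ with $P(Z\ge cz^{-\theta}\mid u=z)\ge1/2$ for large $z$. For large $z$ we also have $P(z<u\le2z)\ge e^{-Q(z)}/2$, and $Q(z)=o(z)$. Hence

$$\log\alpha(\beta,t)\ge\beta_1z/2\qquad\text{for }t\le c(2z)^{-\theta}.$$

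This interval has $F$-mass of order $z^{-\theta}$, and $\log\alpha$ is bounded below elsewhere. Since $\theta<1$, letting $z\to\infty$ gives $m(\beta)=-\infty$.

For $\beta_1\le0$, Jensen's inequality and the score equation for $\beta_y^*$ give $m(\beta)\le m(\beta^*)+\beta_1\Delta$. Finally, (E) makes $m$ strictly concave in $\beta_y$ on $\{\beta_1=0\}$. $\square$

Let $I^*$ be the negative Hessian of $m$ in $\beta_y$ at $\beta^*$, which is positive definite by (E). Put

$$\Omega_n=n^{-1}\operatorname{diag}(1,b,\dots,b),\qquad \Delta_n(\beta)=\Xi\,e^{\beta_1u_1}b^{1-\theta}/n.$$

**Lemma A.3.** *Let $\beta$ be a random sequence with $\beta\to\beta^*$, $b\beta_1/\log n\to1$ and $\Delta_n=\Delta_n(\beta)=O_p(1)$. Then, at $\beta$,*

$$U_1/n=\Delta-\Delta_n+o_p(1), \tag{A-5}$$

$$bU_j/n=-\Delta_nV_j-\{d_0+o_p(1)\}\,b\beta_j+o_p(1)\qquad(j>q), \tag{A-6}$$

$$\sum_{i\le n}\|\Omega_nW_i+\Delta_n\rho_ig_i\|^2\to0. \tag{A-7}$$

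*The information matrix satisfies*

$$\frac{\hat I_{11}}{nb}=\Delta_n+o_p(1),\qquad \frac{\hat I_{v1}}n=\Delta_nV+o_p(1),\qquad \frac{\|\hat I_{y1}\|}n\le C(1+\Delta_n)+o_p(1), \tag{A-8}$$

*and the $(y,v)$ block of $\hat I/n$ tends to $\operatorname{diag}(I^*,d_0\mathrm{Id})$.*

*Proof.* Write $r_i=e^{x_i^\top\beta}$. For subjects with $u_i\le K$, the ratio $r_i/e^{x_i^\top\beta^*}$ tends to 1 uniformly. The other bulk subjects are dominated by (A-3). Letting $K\to\infty$ gives, uniformly in $t$,

$$n^{-1}\sum_{i\notin\mathcal T}Y_i(t)r_if(x_i)\to E\{Y(t)e^{x^\top\beta^*}f(x)\},\qquad f(x)=1,\ x,\ xx^\top. \tag{A-9}$$

By (A-2) and (A-4), $\sum_{\mathcal T}r_i=O_p(nb^{\theta-1})=o_p(n)$. Therefore, uniformly in $t$,

$$\hat\alpha\to\alpha(\beta^*,\cdot),\qquad \hat H\to H^*,\qquad \bar y\to\mu,\qquad \bar v\to0,\qquad \bar u=o_p(b).$$

For fixed $i$, it follows from (A-2) that $b^\theta\hat H(Z_i)\to\xi(Z_i^\circ)$. Also, the $d\hat H$-average of $\bar y$ over $[0,Z_i]$ tends to $\tilde\mu(Z_i^\circ)$. Now write

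$$\frac{b\hat\Lambda_i}{n}=\frac{\Delta_n}{\Xi}\,e^{\beta_1(u_i-u_1)}\,e^{y_i^\top\beta_y+v_i^\top\beta_v}\,b^\theta\hat H(Z_i).$$

For fixed $i$, this equals $\Delta_n\rho_i+o_p(1)$. Uniformly on $\mathcal T$, it is at most $O_p(1)\,i^{-1/a'}b^\theta Z_i$. Given all the $u_i$, the variables $b^\theta Z_i$ for $i\in\mathcal T$ have bounded means. Since $\sum_i i^{-1/a'}<\infty$, we obtain the first part of

$$\sum_{i\in\mathcal T}\Big|\frac{b\hat\Lambda_i}n-\Delta_n\rho_i\Big|\to0,\qquad \sum_{i\notin\mathcal T}\hat\Lambda_i^2=O_p(n^{1+\vartheta}). \tag{A-10}$$

The second part follows from (A-3) and $\sum_i\hat\Lambda_i=\sum_i\delta_i\le n$.

Equation (A-5) follows from (2.2), (A-9) and (A-10). In (2.3), the failure terms and all bulk terms have total squared norm $O_p(b^2n^{1+\vartheta})$. They are negligible after multiplication by $\Omega_n$. The remaining terms give (A-7), by (A-10).

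For the information matrix, use

$$\hat I=\sum_i\hat\Lambda_ix_ix_i^\top-\sum_i\delta_i\bar x(Z_i)\bar x(Z_i)^\top,\qquad \sum_i\delta_i\bar u(Z_i)=\sum_i\hat\Lambda_iu_i\le n\{C+\Delta_n+o_p(1)\}.$$

The subtracted sum is $o_p(nb)$ in position $(1,1)$ and $o_p(n)$ in the positions $(v,1)$. The stated limits and bounds now follow from (A-9) and (A-10).

For (A-6), write $r_i=r_i'e^{\beta_jv_{ij}}$. Condition on all data except the $j$th covariate. Apply Hoeffding's inequality to the at most $n$ risk sets, and to a grid of mesh $n^{-3}$ in a bounded set of coefficients on which (A-3) holds. Uniformly over that set and over $t$, this gives

$$\sum_{i\notin\mathcal T}v_{ij}Y_i(t)r_i'=O_p\big(n^{(1+\vartheta)/2}\sqrt{\log n}\big)=o_p(n/b).$$

Integrate against $d\hat H$, and use $e^{\beta_jv_{ij}}-1=\beta_jv_{ij}\{1+o_p(1)\}$. Together with (A-9), this yields

$$\sum_{i\notin\mathcal T}v_{ij}\hat\Lambda_i=n\beta_j\{d_0+o_p(1)\}+o_p(n/b).$$

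The sum over $\mathcal T$ is $(n/b)\{\Delta_nV_j+o_p(1)\}$ by (A-10), and $\sum_i\delta_iv_{ij}=O_p(\sqrt n)$. This proves (A-6). $\square$

The sequence in Lemma A.3 is arbitrary. By selecting nearly worst points, its conclusions therefore hold uniformly on any set where its hypotheses hold uniformly.

**Lemma A.4.** *(i) If $\beta=O_p(1)$ and $U_1(\beta)=o_p(n)$, then $b\beta_1/\log n\le1+o_p(1)$ and $\sum_i\hat\Lambda_i^2=O_p(n^2/b^2)$.*

*(ii) If also $\beta\to\beta^*$, then the hypotheses of Lemma A.3 hold and $\Delta_n\to\Delta$.*

*Proof.* The assumption on $U_1$ gives

$$\sum_i\delta_i\bar u(Z_i)=\sum_i\hat\Lambda_iu_i=O_p(n). \tag{A-11}$$

Subject 1 is at risk at $n\bar N(Z_1)$ failures. By (A-2), $b^\theta\bar N(Z_1)$ is bounded away from zero in probability.

Suppose that $b\beta_1\ge(1+\epsilon)\log n$, with $0<\epsilon\le1$. The subjects with $u_i\le\epsilon b/4$ then have total risk $o_p(r_1)$. Hence $\bar u(t)\ge\epsilon b/8$ for $t\le Z_1$. The left side of (A-11) is then at least of order $nb^{1-\theta}$, so this event has probability tending to 0.

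Thus (A-3) applies. The survivors ensure that $\hat H(1)=O_p(1)$, so the bulk contributes $O_p(n^{1+\vartheta})$ to $\sum_i\hat\Lambda_i^2$. Also $\sum_{\mathcal T}\hat\Lambda_i=O_p(n/b)$ by (A-11). This proves (i).

For (ii), suppose that $b\beta_1\le(1-\epsilon)\log n$. Since $u_1/b\to1$, the derivation of (A-3) gives $r_i\le Ce^{(1-\epsilon/2)Q(u_i)}$ for every subject. On this event (A-9) holds for the whole sample, so $U_1/n=\Delta+o_p(1)$. As $\Delta>0$, the event has probability tending to 0. Hence $b\beta_1/\log n\to1$.

Now (A-3) and (A-4) give $\sum_jr_j=O_p(n+r_1)$. We also have

$$n\bar N(Z_1)\,\frac{r_1}{\sum_jr_j}\le\hat\Lambda_1=O_p(n/b).$$

It follows that $r_1/(n+r_1)=O_p(b^{\theta-1})$, and so $\Delta_n=O_p(1)$. Finally, (A-5) gives $\Delta_n\to\Delta$. $\square$

**Lemma A.5.** *Each $\hat\beta_A$ exists w.h.p. and is $O_p(1)$. If $A\supset\mathcal S$, then Lemma A.4(ii) applies to $\hat\beta_A$. Otherwise, w.h.p., $|U_j(\hat\beta_A)|\ge cn$ for some $j\in\mathcal S\setminus A$.*

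*Proof.* Existence and boundedness follow from (A-1) and $l(\beta^*)-l(0)=O_p(n)$.

If $A$ contains all coordinates of $y$, then (A-1) gives $\hat\beta_A\to\beta^*$. If moreover $1\in A$, then $U_1(\hat\beta_A)=0$. If instead $1\notin A$, then $U_1(\hat\beta_A)/n\to\Delta$ by the law of large numbers.

If $A$ omits a coordinate of $y$, then (A-1) and concavity give

$$cn\le l(\beta^*)-l(\hat\beta_A)\le\sum_{j\notin A}U_j(\hat\beta_A)\beta_j^*.\qquad\square$$

**Proof of Theorem 2.1.** We first show that $V_j\ne0$ almost surely. For $a=0$ this is part of (B). For $a>0$, condition on $\rho$. By a theorem of Lévy (1931), a convergent series of independent variables has no atom if the product of their largest point masses is zero. That is the case for $\sum_i\rho_iv_{ij}^\circ$.

A local maximizer $\tilde\beta$ of the penalized partial likelihood satisfies $|U_j(\tilde\beta)|\le n\gamma_n=o(n/b)$ for all $j$. By concavity,

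$$l(\beta^*)-l(\tilde\beta)\le o(n)\|\tilde\beta-\beta^*\|,$$

so (A-1) gives $\tilde\beta\to\beta^*$. Lemma A.4 and (A-6) yield (2.8), uniformly over the local maximizers. Every limit in (2.8) has nonzero coordinates, which proves the first statement.

The second derivative of $-l$ in coordinate $j$ is everywhere at most $n\max_ix_{ij}^2$. Hence

$$2\{l(\hat\beta_{A\cup\{j\}})-l(\hat\beta_A)\}\ge\frac{U_j(\hat\beta_A)^2}{n\max_ix_{ij}^2}. \tag{A-12}$$

Let $A$ be a proper subset of $\{1,\dots,p\}$. If $A\supset\mathcal S$, take any $j\notin A$ and use (A-6). Otherwise take $j$ from Lemma A.5. In both cases, the right side of (A-12) divided by $n/b^2$ is bounded away from zero in probability. So w.h.p. $A$ does not minimize $IC_P$.

For (2.9), let the subscript $\bullet$ denote the coordinates $(y,v)$. By Lemma A.3,

$$J=n^{-1}\big(\hat I_{\bullet\bullet}-\hat I_{\bullet1}\hat I_{1\bullet}/\hat I_{11}\big)\to\operatorname{diag}(I^*,d_0\mathrm{Id}).$$

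Block inversion gives

$$b(\hat I^{-1}W_i)_\bullet=J^{-1}\Big\{\frac{bW_{i\bullet}}n-\frac{b\hat I_{\bullet1}}{\hat I_{11}}\,\frac{W_{i1}}n\Big\}.$$

The vector $b\hat I_{\bullet1}/\hat I_{11}$ is $O_p(1)$, and its $v$-part tends to $V$. By (A-7), the sequence $\{b(\hat I^{-1}W_i)_j\}_i$ converges in $\ell_2$ to $\{-(\Delta/d_0)\rho_i(v_{ij}^\circ-V_j)\}_i$. Since $b\hat\beta_j\to-\Delta V_j/d_0\ne0$, (2.9) follows. For $a=0$, its denominator vanishes. $\square$

### A.2 Proof of Theorem 2.2.

We use a lower bound for $-l_e$. For $z>-1$ we have $\varphi(w)+wz\ge\log(1+z)$. For $|z|\le1/2$ we have $\log(1+z)\ge z-z^2$. Take any nonzero array of the form $G_i=\lambda^\top W_i$, rescale it to Euclidean norm $1/2$, and sum these inequalities at feasible weights. This gives

$$-l_e(\beta)\ge\frac{|\sum_iG_i|}{2(\sum_iG_i^2)^{1/2}}-\frac14. \tag{A-13}$$

Note also that, for each $C_1$, there is $C_2$ such that $\sum_i\varphi(w_i)\le C_1$ implies

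$$C_2^{-1}\le w_i\le C_2,\qquad \sum_i(w_i-1)^2\le C_2^2. \tag{A-14}$$

*Finiteness of (2.10).* Let $a>0$, so that every $\rho_i$ is positive. Put $\check y_i=y_i^\circ-\tilde\mu(Z_i^\circ)$ and $\check Y=\sum_i\rho_i\check y_i$. By (D), almost surely no hyperplane contains all the $\check y_i$. Hence $\check Y$ is interior to the convex hull of their support. Likewise, 0 is interior to the convex hull of the support of $v$.

The points $(\check y_i,v_i^\circ)$ are almost surely dense in the product of these supports. So $(1,\check Y,0)$ is interior to the cone generated by $g_1,\dots,g_N$ for some finite $N$. For large $N$, the same holds for

$$(1,\check Y,0)-\sum_{i>N}\rho_ig_i.$$

This vector therefore equals $\sum_{i\le N}w_i\rho_ig_i$ with all $w_i>0$. Setting $w_i=1$ for $i>N$ gives a feasible point of finite cost.

*Convergence.* At $\hat\beta_{\mathcal S}$, Lemma A.5 and (A-6) give $\Omega_nU\to(0,0,-\Delta V)$. The constraint in (2.4) is

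$$\Omega_nU+\sum_i(w_i-1)\Omega_nW_i=0. \tag{A-15}$$

We argue along subsequences on which this limit and (A-7) hold almost surely, with $\Delta_n\to\Delta$.

Consider feasible weights of bounded cost. By (A-14), the sequences $w-1$ have a weak limit point in $\ell_2$. It satisfies the constraint in (2.10). Fatou's lemma shows that the lower limit of $-l_e$ is at least (2.10).

Conversely, any feasible point of (2.10) with finite cost satisfies (A-15) up to $o(1)$. Finitely many $g_i$ span $\mathbb R^p$, so changing their weights by $o(1)$ makes (A-15) exact. This gives the matching upper limit.

*Selection consistency.* We have $IC_E(\mathcal S)=q\kappa_n+O_p(1)$. Every strict superset of $\mathcal S$ has $IC_E\ge(q+1)\kappa_n$.

If $A\not\supset\mathcal S$, take $j$ from Lemma A.5 and use $G_i=W_{ij}(\hat\beta_A)$. There are two cases.

- If $1\in A$, then the $j$th covariate is bounded and $|G_i|\le C(1+\hat\Lambda_i)$. Lemma A.4(i) gives $\sum_iG_i^2=O_p(n^2/b^2)$.
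- If $1\notin A$, then $\max_i\hat\Lambda_i=O_p(1)$. Hence $\sum_iG_i^2=O_p(nb^2)$, which is smaller.

By (A-13), $-l_e(\hat\beta_A)/b$ is bounded away from zero in probability. Since $\kappa_n=o(b)$, consistency follows.

*Sparsity.* Choose $C_1$ so that $-l_e(\hat\beta_{\mathcal S})\le C_1$ with limiting probability as close to 1 as desired, and work on this event. For constants $R_1,R_2$, consider

$$\mathcal B=\big\{\hat\beta_{\mathcal S}+(h_1,h_y,0)/b:\ |h_1|\le R_1,\ \|h_y\|\le R_2\big\}.$$

Lemma A.3 holds uniformly on $\mathcal B$, with $\Delta_n=\Delta e^{h_1}+o_p(1)$. By (A-14) and compactness, $l_e$ attains its maximum on $\mathcal B$ at some $\tilde\beta$. The optimal weights there satisfy (A-14).

The first coordinate of (A-15), together with (A-5) and (A-7), gives

$$e^{h_1}\sum_iw_i\rho_i=1+o_p(1).$$

Thus $|h_1|\le\log C_2+o_p(1)$, and we take $R_1=\log C_2+1$.

The $y$-coordinates of (A-15) give $\|bU_y/n\|\le C+o_p(1)$. Integrating $\hat I$ along the segment from $\hat\beta_{\mathcal S}$ gives $\|bU_y/n+I^*h_y\|\le C+o_p(1)$. Neither constant depends on $R_2$. For large $R_2$, the point $\tilde\beta$ is therefore w.h.p. in the relative interior of $\mathcal B$.

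At $\tilde\beta$, the optimal weights have the form $w_i=(1+\lambda^\top W_i)^{-1}$. By (A-14), $\sum_i(\lambda^\top W_i)^2=O(1)$. The matrix $\sum_i\rho_i^2g_ig_i^\top$ is positive definite. So (A-7) shows that the $W_i$ span $\mathbb R^p$ w.h.p., and that $\|\lambda\|=O_p(b/n)$.

By the implicit function theorem, $l_e$ is continuously differentiable near $\tilde\beta$. For $j>q$, differentiating (2.3) gives $\|\partial W_i/\partial\beta_j\|\le Cb(1+\hat\Lambda_i)$. Since $\sum_i\hat\Lambda_i\le n$,

$$\frac{\partial l_e}{\partial\beta_j}=-\sum_iw_i\lambda^\top\frac{\partial W_i}{\partial\beta_j}=O_p(b^2)=o_p(n\gamma_n).$$

Near $\tilde\beta$, setting the noise coordinates to zero therefore increases $l_p$. The coordinates of $\tilde\beta$ in $\mathcal S$ are at least of order $\log n/b$, where SCAD is constant. Hence $\tilde\beta$ is a local maximizer of $l_p$ with support $\mathcal S$.

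*Failure at $a=0$.* At $\hat\beta_{\mathcal S}$, fix $j>q$ and take

$$G_i=W_{ij}-(W_{1j}/W_{11})W_{i1}.$$

Then $G_1=0$, and $b\sum_iG_i/n=bU_j/n\to-\Delta V_j\neq0$. By (A-7), $W_{1j}/W_{11}=O_p(1/b)$. Thus $|G_i|=O_p(1)(1+\hat\Lambda_i)$ uniformly in $i$.

Apply (A-4) starting from subject 2, as in the proof of (A-10). This gives

$$\frac bn\Big(\sum_{i\ge2}G_i^2\Big)^{1/2}=O_p\big\{e^{-\beta_1(u_1-u_2)}+b\,n^{(\vartheta-1)/2}\big\}.$$

For some $z$ between $u_2$ and $u_1$,

$$\beta_1(u_1-u_2)=\{1+o_p(1)\}\,\frac{\log n}{zQ'(z)}\,\log\frac{\Gamma_2}{\Gamma_1}.$$

This diverges when $a=0$, and it has exact order $\sqrt{\log n}$ for a lognormal law. Both divergence claims now follow from (A-13). The full model has $l_e=0$, so in the lognormal case BIC prefers it to $\mathcal S$ w.h.p. $\square$

### A.3 Proof of Theorem 2.3.

The weights will truncate the largest residuals and then apply a tilt that cancels the noise scores. The residuals depend on the weights, so we obtain the weights as a fixed point.

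Write $L=L_n$. Let $N=R(p+L\log n)$ for a large constant $R$, so that $N=o(n)$. Define $\mathcal W_n$ with $\eta_n=2\sqrt{N/n}$. Let $\mathcal B$ now be the closed unit ball about $\beta^*$ among vectors supported on $\mathcal S$.

We condition on the $(Z_i,\delta_i,s_i)$. By (A), Lemma A.1 and concavity, these data have the following properties w.h.p.:

- $\max_i\|s_i\|\le L$.
- For a fixed $K$, at least $cn$ failures and at least $cn$ survivors to time 1 have $\|s_i\|\le K$.
- $(\beta-\beta^*)^\top U(\beta;w)<0$ for all $w\in\mathcal W_n$ and all $\beta\in\mathcal B$ with $\|\beta-\beta^*\|=1$.

By the second property, $\hat H$ in (2.2) is continuous in $(w,\beta)\in\mathcal W_n\times\mathcal B$ and is bounded by a constant $C_0$. The constants below do not depend on $R$.

*Step 1: truncated residuals.* Let $\mathcal M$ be the set of all vectors with coordinates

$$M_i=\delta_i-H(Z_i)e^{x_i^\top\beta},$$

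where $\beta\in\mathcal B$ and $H:[0,1]\to[0,C_0]$ is nondecreasing. This set does not depend on the noise covariates.

Every $M\in\mathcal M$ has at least $cn$ coordinates with $|M_i|\ge c$. Indeed, if $H(1)$ is below a small constant, the failures with $\|s_i\|\le K$ have $M_i\ge1/2$. Otherwise the survivors with $\|s_i\|\le K$ have $M_i\le-c$.

Let $\chi(z)=\max\{-1,\min(z,1)\}$. Define $\sigma=\sigma(M)$ and $\psi=\psi(M)$ by

$$\psi_i=\chi(M_i/\sigma),\qquad \sum_i\psi_i^2=N. \tag{A-16}$$

The sum is continuous in $\sigma$. It is strictly decreasing wherever it is below the number of nonzero $M_i$. Hence $\sigma$ exists, is unique and is continuous in $M$. Moreover, for large $n$,

$$1\le c\sqrt{n/N}\le\sigma\le e^{CL}. \tag{A-17}$$

*Step 2: entropy.* Let $\Psi=\{\psi(M):M\in\mathcal M\}$, and let $\epsilon>0$ be small. Approximate $\beta$ within $\epsilon/L$, and $\log\sigma$ within $\epsilon$. Round $H$ down to the grid $\{C_0e^{-\epsilon j}:j\ge0\}$, and replace it by 0 where it is below $\epsilon e^{-CL}$.

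The rounded function has at most $C\epsilon^{-1}\{L+\log(1/\epsilon)\}$ levels. Since it is monotone, its values at the $Z_i$ are determined by one of $n+1$ positions for each level.

The approximating values $M'$ and $\sigma'$ satisfy

$$|M_i/\sigma-M_i'/\sigma'|\le C\epsilon(1+|M_i|)/\sigma.$$

If $|M_i|>2\sigma$, the two truncated values coincide. Otherwise they differ by at most $C\epsilon(|\psi_i|+1/\sigma)$. By (A-16) and (A-17), the Euclidean error is at most $C\epsilon\sqrt N$. The covering numbers of $\Psi$ therefore satisfy

$$\log\mathcal N\big(\Psi,\,C\epsilon\sqrt N\big)\le C\epsilon^{-1}\{L+\log(1/\epsilon)\}\log n. \tag{A-18}$$

*Step 3: a uniform sign.* For $\psi\in\Psi$ and unit vectors $\omega\in\mathbb R^{p-q}$, put

$$X(\psi,\omega)=\sum_i\Big\{\psi_i\,\omega^\top v_i-\tfrac12\psi_i^2\,\omega^\top v_i\,\chi(\omega^\top v_i)\Big\}.$$

By (B), $\omega^\top v_i$ is uniformly sub-Gaussian with mean 0 and variance 1. The Paley–Zygmund inequality then gives $EX(\psi,\omega)\le-cN$.

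The function $z\chi(z)$ is 2-Lipschitz and is bounded by $|z|$. Hence $X-EX$ has sub-Gaussian increments for the metric

$$C\big(\|\psi-\psi'\|+\sqrt N\,\|\omega-\omega'\|\big).$$

At any single point, its standard deviation is at most $C\sqrt N$.

Dudley's inequality bounds the expected supremum of the increments of such a process by a constant times the integral of the square root of the log covering number (Vershynin 2018, Section 8.1). With (A-18), it gives

$$E\sup_{\psi,\omega}|X-EX|\le C\sqrt{N(p+L\log n)}=CN/\sqrt R.$$

With conditional probability at least $1-C/\sqrt R$, we therefore have

$$X(\psi,\omega)<0\qquad\text{for all }\psi\in\Psi\text{ and }\|\omega\|=1. \tag{A-19}$$

*Step 4: the fixed point.* Take $w\in\mathcal W_n$, $\beta\in\mathcal B$ and $\|\omega\|\le1$. Compute $M_i=\delta_i-\hat\Lambda_i$ from (2.2), and then $\sigma$ and $\psi$ from (A-16). Define

$$w_i'=\min(1,\sigma/|M_i|)\,\big\{1-\tfrac12\psi_i\chi(\omega^\top v_i)\big\}. \tag{A-20}$$

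At most $N$ subjects have $|M_i|>\sigma$. Hence $0<w_i'\le3/2$ and $\sum_i|w_i'-1|\le N+\sqrt{nN}$, so $w'\in\mathcal W_n$.

Let $\beta'$ be the projection of $\beta+(U_s(\beta;w),0)$ onto $\mathcal B$. Let $\omega'$ be the projection of $\omega+U_v(\beta;w)$ onto the unit ball. The map $(w,\beta,\omega)\mapsto(w',\beta',\omega')$ is continuous from a compact convex set to itself. By Brouwer's theorem, it has a fixed point.

If $U_s\ne0$ at the fixed point, then $\|\beta-\beta^*\|=1$ and $U_s$ points outward. The third property of the data excludes this.

If $U_v\neq0$, then similarly $\|\omega\|=1$ and $\omega^\top U_v>0$. But (2.2) and (A-20) give

$$\omega^\top U_v=\sigma X(\psi,\omega),$$

which is negative under (A-19). Thus $U(\beta;w)=0$.

Subjects with $|M_i|\le\sigma$ have $\varphi(w_i)\le\psi_i^2/4$. The others number at most $N$ and have $w_i\ge e^{-CL}$. Consequently,

$$D(\mathcal S)\le CNL=CR\,B_n.$$

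Letting $n\to\infty$ and then $R\to\infty$ proves that $D(\mathcal S)=O_p(B_n)$.

*Step 5: selection.* We now have $IC_R(\mathcal S)<(q+1)\kappa_n$ w.h.p. Every minimizer $A$ therefore satisfies $|A|\le q$ and $2D(A)<(q+1)\kappa_n$.

On $(0,2]$ we have $\varphi(w)\ge(w-1)^2/4$. So $A$ has a feasible pair $(w,\beta)$ with $w\in\mathcal W_n$, where now $\eta_n=C\sqrt{\kappa_n/n}\to0$.

Since $U(\beta;w)=0$, this $\beta$ maximizes the concave function $l(\cdot\,;w)$ on $\mathbb R^p$. Lemma A.1 gives $\beta\to\beta^*$, uniformly over such pairs. Hence $A$ contains the support of $\beta^*$. If that support is $\mathcal S$, then $A=\mathcal S$.

Under (C)–(E), Lemma A.2 identifies $\beta^*$, and it remains to show that $1\in A$. Suppose not. Then $\beta$ involves at most $q$ bounded covariates, so $\max_i|x_i^\top(\beta-\beta^*)|\to0$. The weighted Breslow estimator therefore tends uniformly to $H^*$. It follows that $U_1(\beta;w)/n\to\Delta>0$, which contradicts $U(\beta;w)=0$. $\square$

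### A.4 Proof of Corollary 2.4.

Let $a$ be the Weibull shape, and put $k_n=n/(\log n)^{3/a}$. Suppose that $\kappa_n\le k_n$ along a subsequence. Under the Weibull law, Theorem 2.1 shows that $IC_P$ selects the full model w.h.p. along that subsequence.

Otherwise $\kappa_n>k_n$ for all large $n$. Under the lognormal law, concavity and Lemmas A.4 and A.5 give

$$l(\hat\beta_{\mathcal S})-l(\hat\beta_{\mathcal S\setminus\{1\}})\le U_1(\hat\beta_{\mathcal S\setminus\{1\}})\,\hat\beta_{\mathcal S,1}=O_p(n\log n/b)=o_p(k_n).$$

So $IC_P$ prefers $\mathcal S\setminus\{1\}$ to $\mathcal S$ w.h.p.

The claim about $IC_R$ follows from Theorem 2.3 with $L_n=2b_n$, for which $B_n=n^{o(1)}$. $\square$
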